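# Depth Against Data: Exact Limits of Variance-Based Detection with Deep ReLU Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defence against adversarial examples rejects inputs whose posterior variance is large. Cardelli, Kwiatkowska, Laurenti and Patane measured the signal available to this defence by a *normalised variance*: the largest posterior variance near a test point, divided by the variance at that point. For deep ReLU Gaussian processes they saw it grow with the sample size $N$ and fall to a plateau with the depth $L$. We ask how much data it takes to compensate for depth.

We consider bias-free kernels and all training sets that keep a fixed angle from the test point. As $L,N\to\infty$, the largest possible normalised variance is asymptotic to an explicit function of $(\log N)/L^2$. The upper bound holds in every input dimension $m$ and is attained when $m\gg\log N$. Thus doubling the depth costs a fourth power of the sample size, and the signal disappears once $L\gg\sqrt{\log N}$. The main step determines the smallest possible posterior variance, with its exact constant and uniformly in depth. The training inputs may be arbitrarily clustered.

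## Introduction

A Bayesian model reports a variance with each prediction, and several defences use it to flag suspicious inputs (Feinman et al. 2017; Gal and Smith 2018). Their record is uneven (Carlini and Wagner 2017). Gaussian processes (GPs) are a good setting in which to ask why. Their posterior variance is exact, and the ReLU kernel describes fully-connected networks of infinite width (Cho and Saul 2009; Lee et al. 2018).

Cardelli et al. (2019) developed methods to bound the posterior variance $\bar\Sigma_{x,x}$ over a neighbourhood $T$ of a test point $x^*$. With these they computed

$$\bar\sigma^2(x^*)=\frac{\sup_{x\in T}\bar\Sigma_{x,x}}{\bar\Sigma_{x^*,x^*}}.$$

If this ratio is close to one, a threshold that accepts $x^*$ with any appreciable margin also accepts all of $T$. On MNIST the ratio increased with the number $N$ of samples and decreased with the number $L$ of layers.

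This leaves open how the two effects balance, and whether a better training set could undo the effect of depth. We answer both questions by optimising over the training set. Our contributions are the following.

- We find the exact asymptotics of the smallest posterior variance at angle $r$ from $N$ training inputs. It is the total weight of the kernel's Taylor coefficients above degree $\kappa\log N$, where $\kappa=\kappa(r)$ is given by an elliptic integral.
- We find the exact asymptotics of the largest normalised variance. It passes from unbounded values to a plateau at one when $L$ is of order $\sqrt{\log N}$.
- To handle clustered data, we prove a sampling inequality for smooth functions of one coordinate. Its constant is $N^{1/2+o(1)}$, whatever the dimension and the distances between the points.

**Why should the answer depend on $\log N$?** One might expect distance from the data to guarantee a fixed amount of variance. In high dimension it does not.

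**Example 1.** Let $\mathbf z$ be a centred GP on the unit sphere with kernel $\sum_k a_k(x\cdot y)^k$, where $a_k\ge0$ and $\sum_ka_k=1$. Average $\mathbf z$ over the $n$ points $sx^*+\sqrt{1-s^2}\,e_i$, with $e_i$ orthonormal and orthogonal to $x^*$. Up to mean square error $1/n$, the result is

$$Z(s)=\sum_k\sqrt{a_k}\,\zeta_ks^k,$$

where the $\zeta_k$ are independent standard Gaussians and $Z(1)=\mathbf z(x^*)$. Since $Z$ is analytic on $(-1,1)$, its values on any interval determine $\mathbf z(x^*)$. Distant data can therefore drive the variance to zero. However, extrapolating the first $k$ terms amplifies errors exponentially in $k$, which suggests that only $O(\log N)$ terms can be recovered.

The difficulty is to rule out better designs. Nearby inputs reveal derivatives of $\mathbf z$, and the predictor may give them arbitrarily large weights.

### Related Work

The effect in Example 1 is Lévy's determinism of Brownian motion indexed by Hilbert space (Lévy 1965). In fixed dimension, strong local nondeterminism gives lower bounds on the posterior variance that do not depend on $N$ (Pitt 1978; Lan, Marinucci and Xiao 2018). By Example 1, such bounds cannot be uniform in the dimension.

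The closest dimension-free results concern the smallest eigenvalue of the Gram matrix. Becchetti, Russo and Skorupinski (2026), building on Panigrahi, Shetty and Goyal (2020) and on a 2026 preprint of Song, prove a lower bound of order $r^3/\log^{3/2}N$ for the one-layer ReLU kernel. This implies a variance bound of the same order, but it requires *every pair* of points to be $r$-separated. Our Theorem 1 removes the separation between training inputs, covers all depths, and gives the exact constant with a matching construction. For uniformly random data of polynomial size, a bound on the degree that kernel methods can learn is due to Ghorbani et al. (2021).

We use several existing ideas.

- Taylor coefficients of deep kernels are Galton–Watson probabilities (Liang and Tran-Bach 2022). The asymptotics in Lemma 1 are of a known kind (Slack 1968; Wachtel 2008; Hayou, Doucet and Rousseau 2019), and we prove them in the form we need.
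- Potential theory governs stable analytic continuation (Demanet and Townsend 2019; Grabovsky and Hovsepyan 2019).
- Our construction uses Poisson smoothing, as in Orlitsky, Suresh and Wu (2016), and a duality argument like that of Polyanskiy, Suresh and Wu (2017).
- Lemma 3 smooths a change of variables scale by scale, as in Alinhac's (1986) paracomposition.

## Problem Formulation

Inputs are unit vectors in $\mathbb R^m$. We take the bias variance to be zero, as in the main MNIST model of Cardelli et al. After scaling the prior variance to one, the ReLU kernel of depth $L$ is $f_L(x\cdot y)$, where $f_L$ is the $L$-fold iterate of

$$f(s)=\frac1\pi\Big(\sqrt{1-s^2}+s(\pi-\arccos s)\Big).$$

Let $\mathbf z$ be the centred GP with this kernel. For training inputs $x_1,\dots,x_N$, with repetitions allowed, put

$$\bar\Sigma_{x,x}=\operatorname{Var}\big(\mathbf z(x)\mid \mathbf z(x_1),\dots,\mathbf z(x_N)\big).$$

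This does not depend on the labels.

Fix a test point $x^*$ and an angle $0<r<\pi/2$. A training set is *admissible* if $|x^*\cdot x_i|\le\rho:=\cos r$ for every $i$. We exclude the vicinity of $-x^*$ because $\mathbf z(x)-\mathbf z(-x)$ is linear in $x$ when $L=1$. For images with non-negative pixels, admissibility just means that no training image is closer than angle $r$ to $x^*$.

**Problem 1 (Minimal Variance).** Determine the infimum $V(L,N,m)$ of $\bar\Sigma_{x^*,x^*}$ over admissible training sets of size $N$.

A variance threshold below $V$ rejects $x^*$ for every admissible training set. A threshold above $V$ fails to do so for some training set.

**Problem 2 (Maximal Normalised Variance).** Fix $0<\gamma<r$. Let $T$ be a compact subset of the sphere that contains $x^*$ and whose largest angle from $x^*$ is $\gamma$. Determine the supremum $W(L,N,m)$ of $\bar\sigma^2(x^*)$ over admissible training sets of size $N$.

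For instance, $T$ may be the normalised image of a box of pixel perturbations.

## Theoretical Results

The answers involve a rescaled depth $\ell$, a geometric constant $\kappa$ and a function $\Psi$:

$$\ell=\frac{\sqrt2\,L}{3\pi},\qquad \kappa=\Big(2\alpha\int_0^{\pi/2}\frac{dt}{\sqrt{1-\alpha^2\sin^2t}}\Big)^{-1}\quad\text{with }\alpha=\frac{1-\rho^2}{1+\rho^2},$$

$$\Psi(t)=\frac2\pi\int_0^\infty \frac{e^{-tu}\sqrt u}{(1+u)^2}\,du=(1+2t)\,e^t\operatorname{erfc}\sqrt t-2\sqrt{t/\pi}.$$

The function $\Psi$ has Laplace transform $(1+\sqrt p)^{-2}$. It decreases strictly from $\Psi(0)=1$, while $t^{3/2}\Psi(t)$ increases to $\pi^{-1/2}$. Logarithms are natural.

**Theorem 1.** *Fix $r$. As $N\to\infty$, uniformly in $L\ge1$ and $m\ge2$,*

$$V(L,N,m)\ge(1-o(1))\;\ell^{-2}\,\Psi\!\Big(\frac{\kappa\log N}{\ell^2}\Big).$$

*If $m/\log N\to\infty$, the two sides are asymptotically equal, uniformly in $L$.*

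*Proof sketch.* Write $f_L(s)=\sum_ka_ks^k$. A predictor with weights $\lambda_i$ has mean square error at least $\sum_ka_k(1-\Lambda_k)^2$, where $\Lambda_k=\sum_i\lambda_i(x^*\cdot x_i)^k$. The $\Lambda_k$ are the coefficients at infinity of $\sum_i\lambda_i/(w-x^*\cdot x_i)$. After symmetrisation and normalisation, this function is bounded on each circle of radius greater than one. Our sampling inequality bounds it by $N^{1/2+o(1)}$ near $[-\rho,\rho]$. The maximum principle then makes $\Lambda_k$ negligible above degree $\kappa\log N$. A dual argument produces a design that recovers the lower degrees. The complete proof is in the Supplementary Materials. ∎

The second theorem also requires control of the variance throughout $T$.

**Theorem 2.** *Fix $r$ and $\gamma$. As $L\to\infty$ and $N\to\infty$, at any relative rates and uniformly in $m$ and $T$,*

$$W(L,N,m)\le\frac{1+o(1)}{\Psi(\kappa\log N/\ell^2)}.$$

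*If $m/\log N\to\infty$, the two sides are asymptotically equal. If instead $L$ is fixed, $N\to\infty$ and $m/\log N\to\infty$, then $W$ has order $(\log N)^{3/2}$.*

**Example 2.** For fixed $L$ and $m\gg\log N$, Theorem 1 gives

$$V\sim c(r)\frac{L}{(\log N)^{3/2}},\qquad c(r)=\frac{\sqrt2}{3(\pi\kappa)^{3/2}}.$$

As $r\to0$ we have $\kappa\sim2/(\pi r^2)$, and hence $c(r)\sim r^3/6$.

### Constant Computation

Two lemmas, proved at the end of the Supplementary Materials, account for $\Psi$ and $\kappa$. The Taylor coefficients $a_k$ of $f_L$ are non-negative and sum to one. Set

$$Q_L(t)=\sum_{k>t}a_k,\qquad q=Q_L(0)=1-a_0.$$

Throughout, $C$ and $c$ are positive constants that may change from line to line. They never depend on $L$, $N$, $m$, the training inputs or the weights.

**Lemma 1.**

1. *We have $a_k\ge c\,a_1k^{-5/2}$ for all even $k\ge2$, and for all odd $k$ if $L\ge2$. If $L=1$, then $a_k=0$ for odd $k\ge3$.*
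2. *For each $\delta>0$, we have $a_k\le C_\delta\, a_1e^{\delta k}$ for all $k\ge1$.*
3. *For $s\in[0,1)$, as $\max\{L,(1-s)^{-1}\}\to\infty$,*
$$(1-f_L(s))^{-1/2}=(1-s)^{-1/2}+(1+o(1))\ell.$$
4. *We have $Q_L(t)\sim\ell^{-2}\Psi(t/\ell^2)$ as $\max\{L,t\}\to\infty$. Moreover, for $t\ge1$,*

$$Q_L(t)\ge c\,q\,t^{-3/2},\qquad \sum_{k\le t}k^2a_k\le C\,t^2Q_L(t).\tag{1}$$

Let $E\subset(-1,1)$ be a finite union of non-degenerate closed intervals. Its *harmonic measure* $\omega_E$ is the continuous function on the closed unit disc that equals $1$ on $E$, equals $0$ on the unit circle, and is harmonic elsewhere. It extends harmonically across the circle by reflection. Put

$$\kappa_E=\tfrac12\max_{|w|=1}|\nabla\omega_E(w)|.$$

**Lemma 2.** *For $E=[-\rho,\rho]$ we have $\kappa_E=\kappa$, and the maximum is attained at $w=1$. If $E\subset[-\rho',\rho']$ is a union of at most $n$ intervals of length $h<1-\rho'$, then*

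$$\kappa_E\le \frac{n}{(1-\rho')\log((1-\rho')/h)}.$$

## Variance Analysis of Deep Neural Networks

For $L,N\to\infty$ and $m\gg\log N$, Theorem 2 gives three regimes.

| Depth | Largest normalised variance |
|---|---|
| $L\ll\sqrt{\log N}$ | $\sim\sqrt\pi\,(\kappa\log N)^{3/2}/\ell^3$ |
| $\kappa\log N/\ell^2\to t\in(0,\infty)$ | $\to1/\Psi(t)$ |
| $L\gg\sqrt{\log N}$ | $\to1$ |

At $t=10,\ 1,\ 0.1,\ 0.01$, the value of $1/\Psi(t)$ is about $72,\ 6.5,\ 2.0,\ 1.25$.

The limit increases with $N$ and decreases to a plateau with $L$, as the measurements of Cardelli et al. do. It depends on the two parameters only through $(\log N)/L^2$, so replacing $L$ by $2L$ is offset by replacing $N$ by $N^4$. In the last regime, no admissible training set in any dimension gives a variance threshold a fixed relative margin between $x^*$ and a point of $T$.

These statements are asymptotic, and they concern infinite width. The bounds apply to every admissible data set, including images. The sets that attain them are specially designed, so the formulas should not be read as numerical predictions for MNIST.

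## Conclusion

At a fixed angle from the data, $N$ observations can recover a deep ReLU GP up to degree $\kappa\log N$ and no further. At depth $L$, the non-constant part of the prior lies at degrees of order $L^2$. Comparing these two scales gives the smallest possible posterior variance and the largest possible normalised variance. Keeping the latter bounded away from one at depth $L$ requires $\exp(\Omega(L^2))$ samples.

## Supplementary Materials

We prove the two theorems first. Lemmas 2 and 1, which do not depend on them, follow.

## Proofs

For unit vectors $x_1,\dots,x_N$ and weights $\lambda\in\mathbb R^N$, define

$$A_k=\sum_i\lambda_ix_i^{\otimes k},\qquad \|\lambda\|_*^2=\sum_{k\ge0}(k+1)^{-5/2}\|A_k\|^2,\qquad R(x,\lambda)=\sum_{k\ge1}a_k\|x^{\otimes k}-A_k\|^2.$$

Gaussian conditioning is linear least squares, so

$$\bar\Sigma_{x,x}=\min_\lambda\big[a_0(1-A_0)^2+R(x,\lambda)\big].\tag{2}$$

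For a unit vector $x$, the quantity $R(x,\lambda)$ is the squared distance between two vectors of a Hilbert space, whose squared norms are $q$ and $R(0,\lambda)$. All $C^2$ and Hölder norms below include the supremum norm.

### A Sampling Inequality Without Separation

A random projection to bounded dimension turns $x\cdot x_i$ into a Lipschitz function of the projected point. The norm $\|\cdot\|_*$ requires more than $3/2$ derivatives. The next lemma gains the missing smoothness by using several sheared projections.

**Lemma 3.** *For each $d$ there are $\eta\in(0,1/(8d)]$ and $C$ with the following property. If $U:\mathbb R^d\to[-1,1]$ is $\eta$-Lipschitz and $\chi\in C^2(\mathbb R)$, then*

$$\chi(U(t))=g_0(t)+U(t)g_*(t)+\sum_{j=1}^dg_j\big(t+U(t)e_j\big)\qquad(t\in\mathbb R^d),$$

*where $g_*,g_0,\dots,g_d$ have $C^{1,3/4}$ norm at most $C\|\chi\|_{C^2}$.*

*Proof.* Say that a sequence of functions $(u_n)$ has *size* $B$ if $\|u_n\|_\infty\le B2^{-3n/4}$ and $\operatorname{Lip}(u_n)\le B2^{n/4}$. Splitting the sum where $2^{-n}\approx|t-t'|$ shows that $\|\sum_nu_n\|_{C^{3/4}}\le CB$.

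*Step 1: a divergence representation.* Let $\varphi$ be a smooth even probability density supported in the unit ball, and let $\varphi_n=2^{nd}\varphi(2^n\cdot)$. The functions

$$\psi_j(t)=\int_{1/2}^1\tau^{d-1}t_j\varphi(\tau t)\,d\tau$$

are smooth, odd and compactly supported, and $\sum_j\partial_j\psi_j=\varphi_0-\varphi_{-1}$. For $b$ with $\|b\|_{C^{3/4}}\le1$, put $v_{j,n}=2^{n(d-1)}\psi_j(2^n\cdot)*b$. Then

$$b=\varphi*b+\sum_j\sum_{n\ge1}\partial_jv_{j,n},\qquad\|\nabla^pv_{j,n}\|_\infty\le C2^{n(p-7/4)}\quad(0\le p\le3).\tag{3}$$

*Step 2: shearing.* The map $\Phi_j(t)=t+U(t)e_j$ is bijective, and $\Phi_j^{-1}-\mathrm{id}$ is $2\eta$-Lipschitz. Hence $\Theta_{j,n}=\varphi_n*\Phi_j^{-1}$ satisfies

$$|\Theta_{j,n}-\Phi_j^{-1}|\le C\eta2^{-n},\qquad|\nabla\Theta_{j,n}-I|\le C\eta,\qquad|\nabla^2\Theta_{j,n}|\le C\eta2^n.$$

Define $g_*=\varphi*b$ and $g_j=\sum_{n\ge1}v_{j,n}\circ\Theta_{j,n}$. The gradients of the summands have size $C$, so these functions have $C^{1,3/4}$ norm at most $C$. Consider the linear operator on $C^{3/4}$ given by

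$$Sb=g_*+\sum_j(\partial_jg_j)\circ\Phi_j.$$

Drop the indices $j,n$ from $v$ and $\Theta$, and put $P=\Theta\circ\Phi_j$. Then $|P-\mathrm{id}|\le C\eta2^{-n}$ and $\operatorname{Lip}(P-\mathrm{id})\le C\eta$. By (3), $Sb-b$ is the sum over $j,n$ of

$$\big[(\partial_jv)\circ P-\partial_jv\big]+(\nabla v\circ P)\cdot\big((\partial_j\Theta-e_j)\circ\Phi_j\big).$$

The bracket is bounded by $C\eta2^{-n}\|\nabla^2v\|_\infty$. Its gradient is bounded almost everywhere by $C\eta(2^{-n}\|\nabla^3v\|_\infty+\|\nabla^2v\|_\infty)$. So it has size $C\eta$, and by the product rule so does the second term. For small $\eta$ we obtain $\|S-I\|\le1/2$.

*Step 3: integration along the graph of $U$.* Take $b=S^{-1}(\chi'\circ U)$, whose norm is at most $C\|\chi\|_{C^2}$. With the corresponding $g_*$ and $g_j$, let

$$F(t,u)=\chi(u)-ug_*(t)-\sum_{j=1}^dg_j(t+ue_j),\qquad g_0(t)=F(t,U(t)).$$

By the choice of $b$, we have $\partial_uF(t,U(t))=0$. Since $F$ is $C^1$ and $U$ is Lipschitz, $g_0$ is differentiable with $\nabla g_0(t)=(\nabla_tF)(t,U(t))$. This gradient is $3/4$-Hölder with the required bound. ∎

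**Lemma 4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m$ and $N$, all unit vectors $x,x_1,\dots,x_N\in\mathbb R^m$, all $\lambda\in\mathbb R^N$ and all $\chi\in C^2(\mathbb R)$,*

$$\Big|\sum_i\lambda_i\chi(x\cdot x_i)\Big|\le C_\varepsilon N^{1/2+\varepsilon}\|\chi\|_{C^2}\|\lambda\|_*.$$

*Proof.* Fix an odd integer $d\ge4/\varepsilon$, and let $\sigma=(d+3)/2$. For a $d\times m$ matrix $B$, define

$$J(B,\lambda)^2=\int_{\mathbb R^d}(1+|\xi|^2)^{-\sigma}\Big|\sum_i\lambda_ie^{\mathrm i\xi\cdot Bx_i}\Big|^2d\xi.$$

*Step 1: localisation.* We claim that

$$\Big|\sum_i\lambda_ig(Bx_i)\Big|\le C\sqrt N\,\|g\|_{C^{1,3/4}}\,J(B,\lambda).\tag{4}$$

Let $g$ have norm one. Write $g=\sum_{n\ge0}u_n$, where $u_0=\varphi*g$ and $u_n=(\varphi_n-\varphi_{n-1})*g$. The latter kernels annihilate affine functions, so $\|\nabla^pu_n\|_\infty\le C2^{n(p-7/4)}$ for $p\le\sigma$.

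Let $\phi_n$ be the convolution of $\varphi_n$ with the indicator of the $2^{-n}$-neighbourhood of $\{Bx_i\}$. It equals one at each $Bx_i$, its support has volume at most $CN2^{-nd}$, and $\|\nabla^p\phi_n\|_\infty\le C2^{np}$. Since $\sigma$ is an integer, the product rule gives the Sobolev bound

$$\|\phi_nu_n\|_{H^\sigma}\le C\sqrt N\,2^{n(\sigma-7/4-d/2)}=C\sqrt N\,2^{-n/4}.$$

So $\sum_n\phi_nu_n$ has $H^\sigma$ norm at most $C\sqrt N$ and agrees with $g$ at each $Bx_i$. Fourier inversion and Cauchy–Schwarz give (4).

*Step 2: a random projection.* Let $G$ be a standard Gaussian $d\times m$ matrix. Then

$$\mathbb E\Big|\sum_i\lambda_ie^{\mathrm i\xi\cdot Gx_i}\Big|^2=e^{-|\xi|^2}\sum_k\frac{|\xi|^{2k}}{k!}\|A_k\|^2.$$

In $\mathbb EJ(G,\lambda)^2$, the coefficient of $\|A_k\|^2$ is finite for $k=0,1$. For $k\ge2$, polar coordinates bound it by $C\,\Gamma(k-3/2)/k!$. Hence $\mathbb EJ(G,\lambda)^2\le C\|\lambda\|_*^2$.

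Put $s_i=x\cdot x_i$ and $\lambda_i'=\lambda_is_i$. The $k$-th tensor of $\lambda'$ is a contraction of $A_{k+1}$ with $x$, so $\|\lambda'\|_*\le C\|\lambda\|_*$. With $\eta$ from Lemma 3, let

$$D=(4N^2)^{1/d},\qquad h=\eta/D,\qquad G_0=G,\qquad G_j=G+he_jx^{\mathsf T}\quad(1\le j\le d).$$

For a unit vector $v$ we have $\mathbb P(|Gv|<1/D)\le D^{-d}$. Thus, with probability at least $3/4$,

$$|x_i-x_{i'}|\le D|Gx_i-Gx_{i'}|\quad\text{for all }i,i'.\tag{5}$$

The law of each $G_j$ is within total variation distance $h\le1/(8d)$ of the law of $G$. By Markov's inequality and a union bound, we can fix $G$ so that (5) holds and $J(G,\lambda')$ and all the $J(G_j,\lambda)$ are at most $C\|\lambda\|_*$.

*Step 3: conclusion.* By (5), the assignment $U(Gx_i)=hs_i$ is well defined and $\eta$-Lipschitz. Extend it to an $\eta$-Lipschitz function $U:\mathbb R^d\to[-1,1]$. Lemma 3, applied to $\chi(\cdot/h)$, gives

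$$\chi(s_i)=hs_ig_*(Gx_i)+\sum_{j=0}^dg_j(G_jx_i).$$

The functions on the right have norm at most $Ch^{-2}\|\chi\|_{C^2}\le CN^{4/d}\|\chi\|_{C^2}$. Multiply by $\lambda_i$, sum over $i$, and apply (4) to each term. ∎

### The Lower Bound on the Variance

**Lemma 5.** *Fix $E$ and $\theta>\kappa_E$. If $x$ is a unit vector and $s_i=x\cdot x_i\in E$ for all $i$, then*

$$\Big|\sum_i\lambda_is_i^k\Big|\le Ce^{-ck}\|\lambda\|_*\qquad\text{for all }k\ge\theta\log N.$$

*Proof.* The moments $\Lambda_k=\sum_i\lambda_is_i^k=\langle A_k,x^{\otimes k}\rangle$ satisfy $|\Lambda_k|\le(k+1)^{5/4}\|\lambda\|_*$. So we may assume $\|\lambda\|_*=1$. Let

$$F(w)=\sum_i\frac{\lambda_i}{w-s_i}.$$

Pick $\kappa_E<\theta_1<\theta_2<\theta$. Choose $\tau<1$ so that the circle $|w|=\tau$ surrounds $E$ and $\frac12\omega_E\le\theta_1\log(1/\tau)$ on it. Put $\varepsilon=\frac12(\theta_2-\theta_1)\log(1/\tau)$.

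For small fixed $\nu>0$, the region

$$\Omega=\{w:|w|<1+\nu,\ \operatorname{dist}(w,E)>\nu\}$$

contains this circle, and $\omega_E$ is harmonic on $\Omega$. Also $\omega_E\ge-2\varepsilon$ on the outer boundary, and $\omega_E\ge1-2\varepsilon$ on the inner boundary.

On the outer boundary, $|F(w)|=|\sum_k\Lambda_kw^{-k-1}|\le C$. On the inner boundary, $|F(w)|\le CN^{1/2+\varepsilon}$. To see this, apply Lemma 4 to the real and imaginary parts of $1/(w-s)$, multiplied by a fixed smooth cutoff that equals one on $E$ and is supported within $\nu/2$ of $E$.

Therefore $|F|\le CN^{\omega_E/2+2\varepsilon}$ on $\partial\Omega$. Since $\log|F|$ is subharmonic, the same holds in $\Omega$. On $|w|=\tau$ this gives $|F|\le C\tau^{-\theta_2\log N}$. For $k\ge\theta\log N$ we conclude that

$$|\Lambda_k|=\Big|\frac1{2\pi\mathrm i}\oint_{|w|=\tau}w^kF(w)\,dw\Big|\le C\tau^{k(1-\theta_2/\theta)}.\qquad∎$$

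**Proposition 1.** *Fix $E=-E$ and $\theta>\kappa_E$. As $N\to\infty$,*

$$R(x,\lambda)\ge(1-o(1))\,Q_L(\theta\log N),$$

*uniformly over $L$, $m$, $\lambda$ and all unit vectors with $s_i=x\cdot x_i\in E$ for every $i$.*

*Proof.* There is nothing to prove if $R(x,\lambda)>q$. Otherwise the triangle inequality gives $\sum_{k\ge1}a_k\|A_k\|^2\le4q$.

Take $j=2$, and also $j=1$ if $L\ge2$. Put weight $\frac12\lambda_is_i^j$ on each of the points $x_i$ and $-x_i$. The odd tensors of this system of $2N$ points vanish. For even $k$, its $k$-th tensor is the contraction of $A_{k+j}$ with $x^{\otimes j}$, and its $k$-th moment is $\Lambda_{k+j}=\sum_i\lambda_is_i^{k+j}$. By Lemma 1(1), its squared $*$-norm is at most $Cq/a_1$.

Apply Lemma 5 with a parameter strictly between $\kappa_E$ and $\theta$. For large $N$, we obtain

$$\Lambda_k^2\le C(q/a_1)e^{-ck}\qquad\text{whenever }k>K:=\theta\log N\text{ and }a_k\ne0.$$

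Lemma 1(2), with $\delta=c/2$, now gives $\sum_{k>K}a_k\Lambda_k^2\le CqN^{-c}$. By Cauchy–Schwarz,

$$R(x,\lambda)\ge\sum_{k>K}a_k(1-\Lambda_k)^2\ge Q_L(K)-2\sum_{k>K}a_k|\Lambda_k|\ge Q_L(K)-CqN^{-c}.$$

The last term is $o(Q_L(K))$ by (1). ∎

### A Matching Training Set

**Proposition 2.** *Fix $0<\theta<\kappa$. If $N\to\infty$ and $m/\log N\to\infty$, then $V(L,N,m)\le(1+o(1))Q_L(\theta\log N)$, uniformly in $L$.*

*Proof.* Let $I=[-\rho,\rho]$ and $\omega=\omega_I$. Choose $\theta'>\theta$ and $\beta<1/2$ with $\theta'<2\beta\kappa$. Put $K=\theta'\log N$ and $M=N^\beta$. Let $Y$ be Poisson with mean $K$, and let $p_k=\mathbb P(Y\ge k)$.

*Step 1: a signed measure with moments close to $p_k$.* Let $g(w)=\sum_kg_kw^k$ have real coefficients with $\|g\|_1=\sum_k|g_k|<\infty$. For $\rho<\tau<1$,

$$\sum_kg_kp_k=\mathbb E\sum_{k\le Y}g_k=\frac1{2\pi\mathrm i}\oint_{|w|=\tau}\frac{g(w)}{1-w}\,e^{K(1/w-1)}\,\frac{dw}w.$$

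The maximum principle for $\log|g|+\omega\log M$ gives

$$|g(w)|\le M^{-\omega(w)}\max\{M\sup\nolimits_I|g|,\ \|g\|_1\}.$$

We claim that, for $\tau$ close to one,

$$\theta'(\operatorname{Re}(1/w)-1)-\beta\omega(w)<0\qquad\text{on }|w|=\tau.$$

This is clear where $\operatorname{Re}(1/w)\le1$. The remaining arc shrinks to $w=1$ as $\tau\to1$. On that arc $\omega(w)=(2\kappa+o(1))(1-\tau)$ by Lemma 2, whereas $\operatorname{Re}(1/w)-1\le(1-\tau)/\tau$. The claim follows from $\theta'<2\beta\kappa$.

Fix such a $\tau$. For large $N$, the three displays give

$$\Big|\sum_kg_kp_k\Big|\le M\sup_I|g|+N^{-c}\|g\|_1.$$

Apply the Hahn–Banach theorem in $C(I)\oplus\ell^1$. It yields a signed measure $\mu$ on $I$, of total variation at most $M$, whose moments satisfy $|\mu_k-p_k|\le N^{-c}$ for all $k\ge0$. Adding an atom at zero makes $\mu_0=1$, leaves the other moments unchanged, and keeps the total variation at most $2M$.

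Since $\mathbb P(Y<\theta\log N)\le N^{-c}$ by the Chernoff bound,

$$\sum_{k\ge1}a_k(1-\mu_k)^2\le Q_L(\theta\log N)+CqN^{-c}.\tag{6}$$

*Step 2: spreading the measure over the sphere.* Let $u,u'$ be independent uniform unit vectors orthogonal to $x^*$. Put

$$x(s,u)=sx^*+\sqrt{1-s^2}\,u,\qquad B_k=\int\mathbb E\,x(s,u)^{\otimes k}\,d\mu(s).$$

Then $\|(x^*)^{\otimes k}-B_k\|^2=(1-\mu_k)^2+b_k$, where

$$b_k=\|B_k\|^2-\mu_k^2=\sum_{1\le j\le k/2}\binom k{2j}\,\mathbb E(u\cdot u')^{2j}\Big(\int s^{k-2j}(1-s^2)^jd\mu\Big)^2.$$

Since $\mathbb E(u\cdot u')^{2j}\le(2j-1)!!/(m-1)^j$, the factor before the squared integral is at most $(k^2/m)^j/j!$.

Write $\Delta p_k=p_k-p_{k+2}$. The integral differs from $\Delta^jp_{k-2j}$ by at most $2^jN^{-c}$. Fourier inversion of $p_k-p_{k+1}=\mathbb P(Y=k)$ gives, for every $k$,

$$|\Delta^jp_k|\le\frac{2^j}{2\pi}\int_{-\pi}^{\pi}|t|^{j-1}e^{-2Kt^2/\pi^2}dt\le\sqrt{j!}\,(C/K)^{j/2}.$$

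Consequently, for any fixed $H$, all $k\le H\log N$ and large $N$,

$$b_k\le2\sum_{j\ge1}\Big(\frac{Ck^2}{mK}\Big)^j+2N^{-2c}e^{4k^2/m}\le\frac{Ck^2}{mK}+N^{-c}.$$

Here we used $k^2/m=o(\log N)$.

For larger $k$, note that $|x(s,u)\cdot x(s',u')|\le(1+\rho^2)/2$ whenever $|u\cdot u'|\le1/2$. The latter fails with probability at most $2e^{-(m-1)/8}$. So, if $H$ is large enough and $k>H\log N$,

$$b_k\le\|B_k\|^2\le4M^2\Big[\Big(\frac{1+\rho^2}2\Big)^k+2e^{-(m-1)/8}\Big]\le N^{-1}.$$

By (1), these estimates give

$$\sum_{k\ge1}a_kb_k\le C\frac KmQ_L(\theta\log N)+CqN^{-c}.\tag{7}$$

*Step 3: sampling.* Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition, and let $n=\lfloor N/2\rfloor$. For each non-zero part, draw $n$ independent points $x(s,u)$ with $s$ distributed as $\mu_\pm/\mu_\pm(I)$. Give them the weights $\pm\mu_\pm(I)/n$. The points are admissible, $A_0=1$, and $\mathbb EA_k=B_k$. By independence,

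$$\mathbb E\|A_k-B_k\|^2\le\sum_i\lambda_i^2\le4M^2/n\le CN^{2\beta-1}.$$

By (2), (6) and (7), the expected posterior variance at $x^*$ is at most

$$(1+CK/m)\,Q_L(\theta\log N)+CqN^{-c}.$$

By (1), this is $(1+o(1))Q_L(\theta\log N)$. ∎

**Proof of Theorem 1.** Apply (2), Lemma 2 and Proposition 1 with $E=[-\rho,\rho]$ and $\theta>\kappa$. For the reverse inequality, apply Proposition 2 with $\theta<\kappa$. By Lemma 1(4), $Q_L(\theta\log N)\sim\ell^{-2}\Psi(\theta\log N/\ell^2)$ uniformly in $L$.

Since $\Psi$ decreases and $t^{3/2}\Psi(t)$ increases, the ratio $\Psi(\theta t)/\Psi(\kappa t)$ lies between $1$ and $(\kappa/\theta)^{3/2}$ for every $t$. Letting $\theta\to\kappa$ finishes the proof. ∎

**Proof of Theorem 2.** Write $\xi=(\log N)/\ell^2$. By Lemma 1(3), as $L\to\infty$,

$$1-f_L(s)\sim\ell^{-2}\sim q\qquad\text{for each fixed }s\in[0,1).\tag{8}$$

*Lower bound.* Choose $y=x^*\cos\gamma+e\sin\gamma\in T$, where $e$ is a unit vector orthogonal to $x^*$. Take a training set in the hyperplane $e^\perp$ that asymptotically attains Theorem 1 in dimension $m-1$.

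Each $A_k$ then lies in $(e^\perp)^{\otimes k}$. The projection of $y^{\otimes k}$ onto that space has norm $\cos^k\gamma$. Therefore

$$\bar\Sigma_{y,y}\ge\sum_ka_k(1-\cos^{2k}\gamma)=1-f_L(\cos^2\gamma).$$

With (8), this gives $W\ge(1-o(1))/\Psi(\kappa\xi)$. For fixed $L$, it gives a lower bound of order $(\log N)^{3/2}$. The matching upper bound for fixed $L$ follows from $\bar\Sigma_{y,y}\le1$ and Theorem 1.

*Upper bound.* Fix a small $\delta>0$ and an integer $n\ge\delta^{-2}$. For every $y\in T$ we have $|y\cdot x_i|\le\rho':=\cos(r-\gamma)<1$. Cut $[-\rho',\rho']$ into closed cells of equal length $h$. By Lemma 2, we can take $h$ so small that every union $E$ of at most $6n$ cells has $\kappa_E<\delta$.

Given an admissible training set, choose a maximal subset with pairwise Euclidean distances at least $h$.

*Case 1: the subset has at least $n$ points.* Put weight $1/n$ on $n$ of them. Then $A_0=1$. Since $f_L$ is non-decreasing on $[-1,1]$, (8) gives

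$$R(0,\lambda)\le q/n+f_L(1-h^2/2)-f_L(0)\le(\delta^2+o(1))\,q.$$

By (2) and the triangle inequality, $\bar\Sigma_{y,y}\le(1+\delta+o(1))^2q$ for every $y$. Theorem 1 then gives

$$\bar\sigma^2(x^*)\,\Psi(\kappa\xi)\le(1+\delta)^2+o(1).$$

*Case 2: the subset has fewer than $n$ points.* For each $y\in T$, the numbers $y\cdot x_i$ lie in fewer than $n$ open intervals of length $2h$. Hence they lie in a symmetric union $E$ of at most $6n$ cells. There are finitely many such sets $E$. So Proposition 1 with $\theta=\delta$ gives

$$R(y,\lambda)\ge\psi q\quad\text{for all }y\in T\text{ and all }\lambda,\qquad\text{where }\psi=(1-o(1))\Psi(\delta\xi)\le1.$$

Because $\lambda$ can be rescaled, the two vectors whose squared distance is $R(y,\lambda)$ have cosine at most $\sqrt{1-\psi}$ in absolute value. Thus $R(y,\lambda)$ lies between the two values

$$\big(1\pm\sqrt{1-\psi}\big)\big(q+R(0,\lambda)\big),$$

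which do not depend on $y$. Using (2) at $y$ and at $x^*$, we get

$$\bar\sigma^2(x^*)\le\frac{1+\sqrt{1-\psi}}{1-\sqrt{1-\psi}}=\frac{(1+\sqrt{1-\psi})^2}{\psi}.$$

If $\xi\le\delta^{-1/2}$, then $\psi\ge\Psi(\sqrt\delta)-o(1)$. So $\bar\sigma^2(x^*)\Psi(\kappa\xi)\le1+\epsilon(\delta)+o(1)$, where $\epsilon(\delta)\to0$ as $\delta\to0$.

If $\xi>\delta^{-1/2}$, then for large $L$ and $N$,

$$\bar\sigma^2(x^*)\,\Psi(\kappa\xi)\le\frac{5\Psi(\kappa\xi)}{\Psi(\delta\xi)}\le C\Big(\frac{1+\delta\xi}{1+\kappa\xi}\Big)^{3/2}\le C\Big(\frac{2\sqrt\delta}{\kappa}\Big)^{3/2},$$

with an absolute constant $C$. This is less than one for small $\delta$.

Letting $\delta\to0$ in both cases gives $\limsup W\,\Psi(\kappa\xi)\le1$. ∎

## Constants Computation

**Proof of Lemma 2.** The function

$$P(w)=w\sqrt{1-\rho^2/w^2}\,\sqrt{1-\rho^2w^2}$$

is analytic and non-zero on $\{|w|<1/\rho\}\setminus[-\rho,\rho]$. On the unit circle it equals $w|1-\rho^2w^2|$. Hence $dw/P(w)$ is purely imaginary along the circle. It is also purely imaginary along both sides of the slit. It follows that

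$$\omega_{[-\rho,\rho]}(w)=\frac1A\operatorname{Re}\int_w^1\frac{d\zeta}{P(\zeta)},\qquad A=\int_\rho^1\frac{ds}{P(s)}.$$

On the circle, $|\nabla\omega|=1/(A|1-\rho^2w^2|)$, which is largest at $w=\pm1$. The substitution $(1-s^2)/(1+s^2)=\alpha\sin t$ gives

$$A=\frac1{1+\rho^2}\int_0^{\pi/2}\frac{dt}{\sqrt{1-\alpha^2\sin^2t}}.$$

So $\kappa_E=1/(2A(1-\rho^2))=\kappa$.

For the second statement, let $c_j$ be the centres of the intervals. The Green function $\log|(1-c_jw)/(w-c_j)|$ is non-negative in the disc and at least $\log((1-\rho')/h)$ on the $j$-th interval. On the circle it vanishes and has gradient of norm at most $2/(1-\rho')$. By the maximum principle, $\omega_E$ is at most the sum of these functions divided by $\log((1-\rho')/h)$. Comparing normal derivatives gives the bound. ∎

## ReLU Kernel

**Proof of Lemma 1.** We have $f(0)=1/\pi$, $f'(0)=1/2$, $f(1)=f'(1)=1$ and $f''(s)=1/(\pi\sqrt{1-s^2})$. In particular, $f(s)>s$ on $[0,1)$.

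*Part 1.* Expanding $f''$ proves the statement for $L=1$. Write $\tilde f=f-f(0)$. Coefficientwise, $f_2$ dominates

$$f'(1/\pi)\tilde f+\tfrac12f''(1/\pi)\tilde f^2.$$

For $j\ge1$, the coefficient of $s^{2j+1}$ in $\tilde f^2$ equals that of $s^{2j}$ in $f$. This proves the statement for $L=2$. For $L>2$, the series $f_L$ dominates $f_{L-2}'(f_2(0))\,(f_2-f_2(0))$ coefficientwise, with equality in degree one. So the constant for $L=2$ works for all larger $L$.

*Part 2.* Since $f_j(0)\uparrow1$, we can choose $j$ with $s=f_j(0)\ge e^{-\delta}$. Differentiating $f_L\circ f_j=f_j\circ f_L$ at zero gives

$$f_L'(s)f_j'(0)=f_j'(f_L(0))\,a_1\le a_1.$$

Now use $a_ks^{k-1}\le f_L'(s)$.

*Part 3.* Let $\ell_1=\sqrt2/(3\pi)$. As $y\downarrow0$,

$$1-f(1-y)=y-2\ell_1y^{3/2}+O(y^{5/2}).$$

So $v_j=(1-f_j(s))^{-1/2}$ satisfies $v_{j+1}-v_j=\ell_1+O(1/v_j)$. This increment is a positive continuous function of $v_j\in[1,\infty)$ with a positive limit, so $v_j\ge v_0+cj$. The accumulated error is $O(\sum_{j<L}(v_0+cj)^{-1})$, which is $o(L)$ when $\max\{L,v_0\}\to\infty$.

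*Part 4.* We use the following consequence of the continuity theorem for Laplace transforms (Feller 1971, XIII.1). Suppose that the transforms of non-negative non-increasing functions converge on $(0,\infty)$ to the transform of a continuous function. Then the functions converge to it pointwise on $(0,\infty)$.

By Part 3,

$$\widehat Q(s):=\sum_{k\ge0}Q_L(k)s^k=\frac{1-f_L(s)}{1-s}=\Big(1+(1+o(1))\,\ell\sqrt{1-s}\Big)^{-2}.$$

It suffices to treat sequences along which $t/\ell^2$ is bounded or tends to infinity.

In the first case $L\to\infty$. Taking $s=e^{-p/\ell^2}$ shows that the Laplace transform of $u\mapsto\ell^2Q_L(\ell^2u)$ tends to $(1+\sqrt p)^{-2}$. So these functions tend to $\Psi(u)$ for $u>0$. They also do so at $u=0$, by Part 3 with $s=0$. By monotonicity, the convergence is uniform on bounded sets.

In the second case $t\to\infty$. Put $\overline Q(k)=\sum_{j>k}Q_L(j)$ and $s=e^{-p/t}$. Since $\widehat Q(1)=f_L'(1)=1$,

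$$\sum_k\overline Q(k)s^k=\frac{1-\widehat Q(s)}{1-s}\sim2\ell\sqrt{t/p}.$$

Hence $\sqrt t\,\overline Q(\lfloor tu\rfloor)/\ell\to2/\sqrt{\pi u}$ for each $u>0$. Because $Q_L$ is monotone, difference quotients on both sides of $u=1$ give

$$Q_L(t)\sim\ell\,\pi^{-1/2}t^{-3/2}\sim\ell^{-2}\Psi(t/\ell^2).$$

It follows that $Q_L(t)$ is within constant factors of $q(1+t/\ell^2)^{-3/2}$ for all $L\ge1$ and $t\ge0$. This gives the first inequality in (1). It also gives $Q_L(k)\le C(t/(k+1))^{3/2}Q_L(t)$ for $t\ge1$ and $0\le k<t$. The second inequality in (1) then follows from

$$\sum_{k\le t}k^2a_k\le\sum_{0\le k<t}(2k+1)Q_L(k).\qquad∎$$
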